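\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,fullpage}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newenvironment{proof}{\noindent{\sc Proof:}}{$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Multiarmed Bandits With Limited Expert Advice:\\ The Limits of Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kale showed that with $K$ arms, $N\ge K$ experts and $M$ queries to the experts per round, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{(K+\gamma N)T})$ with $\gamma=\min\{1,K/M\}$. We determine how far this can be improved when the experts can be queried in superposition, while arms and losses stay classical. If the queries precede the loss, as in Kale's protocol, then $\gamma$ becomes $\min\{1,\sqrt K/M\}$. If they may also follow the loss, which classically gains at most a logarithmic factor, then $\gamma$ becomes $\min\{1,K/M^2\}$ once $T$ exceeds a fixed polynomial in $N$. Both rates are tight up to factors logarithmic in $N$, and both lower bounds allow unlimited quantum memory.
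\end{abstract}

\section{Introduction}

We study the bandit problem with limited advice posed by Seldin, Crammer and Bartlett~\cite{SCB}. There are $K\ge2$ arms and $N\ge2$ experts. Before play begins, an adversary fixes for each round $t\le T$ a loss $\ell_t(a)\in[0,1]$ for every arm $a$ and a recommended arm $x_t(h)$ for every expert $h$. In round $t$ the learner may make $M\le N$ queries to $x_t$. It pulls an arm $A_t$ and sees only that arm's loss. Its expected regret is
\[ \E\Big[\sum_{t=1}^T\ell_t(A_t)\Big]-\min_h\sum_{t=1}^T\ell_t(x_t(h)). \]
Kale~\cite{Kale} proved that the optimal regret is $\tilde\Theta(\sqrt{\min\{K,M\}NT/M})$. His lower bound rests on a balls-into-bins count. A pull is informative about the queried experts who recommended that arm, and with random advice only $O(\log K+M/K)$ of them agree.

The budget $M$ models the cost of running the experts. If the experts are programs, a quantum computer can run them in superposition on the current context, with no quantum access to the environment. It can then search for agreeing experts, and it can carry unmeasured states from one round to the next. Kale's argument covers neither possibility.

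The answer turns out to depend on when the queries are made. Call a query \emph{early} if it is made before $\ell_t(A_t)$ is revealed, and \emph{late} otherwise. In both cases access to $x_t$ ends with round $t$. For $K\le N\le T$ we show that the minimax regret is $\tilde\Theta(\sqrt{(K+\gamma N)T})$, with $\gamma$ as follows. The hidden factors are logarithmic in $N$ and do not depend on $T$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Queries & $\gamma$ & $M$ needed for $\tilde O(\sqrt{KT})$ & Source\\ \hline
classical & $\min\{1,K/M\}$ & $\tilde\Theta(N)$ & \cite{Kale}\\
quantum, early & $\min\{1,\sqrt K/M\}$ & $\tilde\Theta(N/\sqrt K)$ & Theorems \ref{thm:early-ub}, \ref{thm:early-lb}\\
quantum, early or late & $\min\{1,K/M^2\}$ & $\tilde\Theta(\sqrt N)$ & Theorems \ref{thm:late-ub}, \ref{thm:late-lb}
\end{tabular}
\end{center}

The last row assumes $T\ge N^{c_0}$ for a large absolute constant $c_0$; we do not determine that row for shorter horizons. So in Kale's protocol the largest possible gain is a factor of about $K^{1/4}$, and for fixed $K$ there is no Grover speedup in $N$. Late queries square $\gamma$. With $M\le\sqrt K$, neither kind of query improves by more than a logarithmic factor on the $\sqrt{NT}$ obtained from a single classical query.

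The closest lower bounds we know are those of Regev and Schiff~\cite{RS} for search with a faulty oracle, and of Buchholz, K\"ubler and Sch\"olkopf~\cite{BKS} for best arm identification. In both, the oracle's randomness is redrawn at every call. Here it is reused $M$ times, so the learner can uncompute, and the last row of the table shows that this matters. Our Lemma~\ref{lem:hybrid} follows their idea that progress must be paid for by a loss of coherence. Known speedups for bandits~\cite{WYLC,Wan} require coherent access to the rewards, and those for hedging~\cite{Reb} and online convex optimization~\cite{He} require an oracle for the losses. For classical learners with $M=N$, Chase, Ito and Mehalel~\cite{CIM} showed that Kale's upper bound is tight up to a constant against adaptive adversaries. Other borrowed techniques are credited where they are used.

\section{Preliminaries}

Logarithms are natural, $\ind[\cdot]$ is an indicator, and $\E_t$ is expectation given rounds $1,\dots,t-1$. We write $y_t(h):=\ell_t(x_t(h))$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

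A query in round $t$ is the unitary
\[ \ket{h,z}\ \mapsto\ \ket{h,\ x_t(h)-z \bmod K}, \]
which is its own inverse. It acts as the identity on an extra index $h=0$, so queries can be controlled. Between queries the learner may apply any quantum operation to a memory of any size. We count only queries. The arm and its loss are classical.

We use three known facts.

\paragraph{Bandits.} Every algorithm for the $k$-armed adversarial bandit, $k\ge2$, has worst-case regret $\Omega(\min\{T,\sqrt{kT}\})$~\cite{ACFS}. Queries are useless when the advice is fixed and known, so every learner in our model has worst-case regret
\begin{equation}\label{eq:basic}
\Omega\big(\min\{T,\sqrt{\min\{K,N\}T}\}\big).
\end{equation}

\paragraph{The \textsc{PolyINF} forecaster} (\cite{ABL}, in the form used in~\cite{Kale}). Given $\eta>0$, $\beta\ge2$ and nonnegative losses $Y_t^h$, it produces distributions $q_t$ of full support such that, for every $h^\star$,
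\begin{equation}\label{eq:inf}
\sum_{t,h}q_t(h)Y_t^h-\sum_tY_t^{h^\star}\ \le\ \frac{\beta\eta}2\sum_{t,h}q_t(h)^{1+1/\beta}(Y_t^h)^2+\frac{2N^{1/\beta}}\eta .
\end{equation}

\paragraph{Grover search} (\cite[Lemma 2]{BBHT}). Suppose a fraction $\sin^2\theta\in(0,1)$ of the items is marked. Run a uniformly random number of Grover iterations from $\{0,\dots,j-1\}$ and measure. If $j\ge1/\sin2\theta$, the result is marked with probability at least $1/4$. For any $j$, the success probability depends only on $j$ and $\theta$, and a marked result is uniform among the marked items.

\section{Algorithms}

In each round, both algorithms draw an expert $H_t$ from a distribution $q_t$, read $A_t:=x_t(H_t)$ with one query, and pull $A_t$. They spend the other queries differently.

\subsection{Early queries}

Before the pull, set $C_t:=\{H_t\}$. Search for an expert outside $C_t$ who recommends $A_t$, add it to $C_t$, and repeat until the budget runs out. Each search is over the $N$ experts and $N$ unmarked dummies. It runs in stages $i=0,1,\dots$ and stops at its first success. Stage $i$ consists of eight Grover searches with $j=2^i$, each followed by one query to check the result. An iteration costs two queries.

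The distributions $q_t$ come from \textsc{PolyINF}, run on the losses
\[ Y_t^h\ :=\ \ell_t(A_t)\,\frac{\ind[h\in C_t]}{q_t(C_t)} . \]

\subsection{Late queries}

This algorithm updates the estimates of many experts at once, as small phases that it measures only occasionally. Accumulating small phases from a data stream is also the basis of quantum oracle sketching~\cite{Zhao}. Assume $m:=\lfloor M/3073\rfloor\ge1$, and set
\[ \kappa:=K\log N+\frac{KN}{m^2},\qquad \eta:=\sqrt{\frac{\log N}{\kappa T}},\qquad B:=\lceil T^{1/8}\rceil,\qquad \sigma:=T^{1/32},\qquad \lambda:=T^{1/3}. \]
We use a hybrid regularizer with a small log-barrier, as in~\cite{BCL}:
\[ \phi(u):=\frac{u\log u-4\sqrt{u/N}}\eta-\lambda\log u,\qquad \Phi(L):=\min_{q}\Big\{q\cdot L+\sum_h\phi(q(h))\Big\}, \]
where $q$ ranges over distributions on the experts.

Time is cut into blocks of $B$ rounds, the last possibly shorter. The algorithm keeps a classical vector $L$, initially zero. At the start of a block it computes $q:=\nabla\Phi(L)$, which is the minimizer above, and $\Gamma:=-\nabla^2\Phi(L)$. Within the block it uses
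\[ q_t:=q-\Gamma\sum_{\tau<t}\hat y_\tau,\qquad \hat y_\tau(h):=\ell_\tau(A_\tau)\frac{\ind[H_\tau=h]}{q_\tau(h)}, \]
where $\tau$ ranges over the earlier rounds of the block.

Call $h$ \emph{light} if $q(h)\le N^{-3}$, and put $Y_t^h:=\hat y_t(h)$ for such experts. The others are \emph{heavy}. Split them into $O(\log N)$ \emph{levels} by the value of $\lfloor\log_2q(h)\rfloor$. Define polynomials $r$ and $g$ by
\[ r(\sin^2\theta):=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta},\qquad g(p):=\frac{1-r(p)}p . \]
For a level $G$, let $p_a:=q_t(\{h\in G:x_t(h)=a\})/q_t(G)$. For $h\in G$ define
\begin{equation}\label{eq:estimator}
Y_t^h\ :=\ \ell_t(A_t)\left(\frac{\ind[H_t\in G,\ x_t(h)=A_t]}{q_t(G)}\,g(p_{A_t})+\frac{\ind[H_t=h]}{q_t(h)}\,r(p_{A_t})\right).
\end{equation}
Here $g(p)$ is a polynomial substitute for $1/p$, as in geometric resampling~\cite{NB}, and the second term removes the bias.

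The learner does not learn the numbers~\eqref{eq:estimator}. After seeing the loss, it adds $q(h)Y_t^h$ to a quantum counter for each heavy $h$, as described in Lemma~\ref{lem:counter}. At the end of the block it reads the counters and replaces $L$ by $L+W$. For heavy $h$, $W_h$ is the reading divided by $q(h)$. For light $h$, it is the sum of $Y_t^h$ over the block.

\section{Analysis}

\subsection{Analysis using early queries}

The first lemma shows that the sets $C_t$ behave like the cells of a partition of the experts into at most
\[ S\ :=\ \min\{N,\ K+512\sqrt K\,N/M\} \]
parts.

\begin{Lem}\label{lem:cells}
Fix a round $t$. There are weights $\pi(E)\ge0$ on the nonempty sets of experts such that $\Pr[C_t=E\mid H_t=h]=\pi(E)$ for all $h\in E$, and $\sum_E\pi(E)\le S$.
\end{Lem}
\begin{proof}
Condition on $H_t=h$, and let $n$ experts recommend $x_t(h)$. The law of $|C_t|$ depends only on $n$. Given its size, $C_t\setminus\{h\}$ is a uniform subset of the other $n-1$ experts. This gives the weights $\pi$, and
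\[ \sum_E\pi(E)=\sum_h\E\big[1/|C_t|\ \big|\ H_t=h\big]\le N. \]

For the other bound, imagine running the searches without a budget. Suppose $k\ge1$ marked experts remain, so that $\sin2\theta\ge\sqrt{k/N}$. A stage with $2^i\ge\sqrt{N/k}$ fails with probability at most $(3/4)^8\le1/8$. Stages $0,\dots,i$ cost at most $32\cdot2^i$ queries in total. The cost of the search therefore has second moment at most $\sum_{l\ge0}8^{-l}(64\cdot2^l)^2N/k=2\cdot64^2N/k$. By Minkowski's inequality, for $j\le n-1$ the first $j$ searches have a total cost of $L^2$ norm at most
\[ 64\sqrt{2N}\sum_{i=1}^j(n-i)^{-1/2}\ \le\ 256\,j\sqrt{N/n}. \]
If $|C_t|\le j$, this cost is at least $M$. So $\Pr[|C_t|\le j]\le j^2/k_0^2$, where $k_0:=M\sqrt{n/N}/256$. Hence
\[ \E\frac1{|C_t|}=\frac1n+\sum_{j=1}^{n-1}\frac{\Pr[|C_t|\le j]}{j(j+1)}\le\frac1n+\frac{\lfloor k_0\rfloor}{k_0^2}+\frac1{\lfloor k_0\rfloor+1}\le\frac1n+\frac{512}M\sqrt{\frac Nn}. \]
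Now sum over $h$, using $\sum_a\sqrt{n_a}\le\sqrt{KN}$, where $n_a$ experts recommend arm $a$.
\end{proof}

The rest is Kale's argument, with these weighted cells in place of his pairs of a group and an arm.

\begin{Thm}\label{thm:early-ub}
Let $\beta=\log(8N/S)$ and $\eta=2N^{1/(2\beta)}(\beta S^{1-1/\beta}T)^{-1/2}$. The algorithm with early queries has expected regret at most $4\sqrt{ST\log(8N/S)}$.
\end{Thm}
\begin{proof}
Given the past, $C_t=E$ has probability $\pi(E)q_t(E)$. Since $\sum_{E\ni h}\pi(E)=1$, we get $\E_t[Y_t^h]=y_t(h)$. Also $\sum_hq_t(h)Y_t^h=\ell_t(A_t)$. By $\sum_{h\in E}q_t(h)^{1+1/\beta}\le q_t(E)^{1+1/\beta}$ and H\"older's inequality,
\[ \E_t\sum_hq_t(h)^{1+1/\beta}(Y_t^h)^2\le\sum_E\pi(E)q_t(E)^{1/\beta}\le\Big(\sum_E\pi(E)q_t(E)\Big)^{1/\beta}S^{1-1/\beta}=S^{1-1/\beta}. \]
So~\eqref{eq:inf} bounds the expected regret by $2\sqrt{\beta S(N/S)^{1/\beta}T}\le4\sqrt{\beta ST}$.
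\end{proof}

\subsection{Analysis using late queries}

Throughout this subsection $T\ge N^{c_0}$, for a sufficiently large absolute constant $c_0$. Fix a block. Put $d_h:=1/\phi''(q(h))$ and $\|v\|_q:=(\sum_hq(h)^2v_h^2)^{1/2}$. Differentiating the optimality conditions gives $\Gamma=\mathrm{diag}(d)-dd^\top/\sum_hd_h$. Thus
\begin{equation}\label{eq:hessian}
v^\top\Gamma v=\min_{z\in\mathbb R}\sum_hd_h(v_h-z)^2,\qquad d_h\le\min\big\{\eta q(h),\ \eta\sqrt N q(h)^{3/2},\ q(h)^2/\lambda\big\}.
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:stable}
|(\Gamma v)_h|\le\sqrt{\Gamma_{hh}\,v^\top\Gamma v}\le q(h)\|v\|_q/\lambda .
\end{equation}
Since $2B/\lambda\le1/2$, induction on $t$ gives $q/2\le q_t\le3q/2$ and $\|\hat y_t\|_q\le2$. The columns of $\Gamma$ sum to zero, so $q_t$ is a distribution.

The next lemma bounds the range and variance of the estimates.

\begin{Lem}\label{lem:variance}
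For all $t$ and $h$ we have $\E_t[Y_t^h]=y_t(h)$ and $|q(h)Y_t^h|\le6$. Moreover $\sum_hd_h\E_t[(Y_t^h)^2]=O(\eta\kappa)$.
\end{Lem}
\begin{proof}
For light $h$ the first two claims are clear, and~\eqref{eq:hessian} gives $d_h\E_t[(Y_t^h)^2]\le d_h/q_t(h)\le2\eta/N$.

On $[0,1]$ we have $|r|\le1$, $|pg(p)|\le2$ and $p\,r(p)^2\le1/m^2$. Let $h$ lie in level $G$ and recommend $a$. Then $\E_t[Y_t^h]=\ell_t(a)(p_ag(p_a)+r(p_a))=y_t(h)$. Since $q_t(h)/q_t(G)\le p_a$, we also have $|q_t(h)Y_t^h|\le3$, and so $|q(h)Y_t^h|\le6$.

The values of $q_t$ on $G$ are within a factor $6$ of each other. So the number $n_a$ of experts in $G$ who recommend $a$ is at most $6|G|p_a$, and
\[ \sum_{h\in G}q_t(h)\E_t[(Y_t^h)^2]\le2\sum_a\big(p_a^2g(p_a)^2+n_ar(p_a)^2\big)\le8K+\frac{12K|G|}{m^2}. \]
Sum over the levels and use $d_h\le2\eta q_t(h)$.
\end{proof}

We now build the counters. The proof combines the truncated Taylor series method of Berry et al.~\cite{BCCKS} with phase estimation under a random offset~\cite{LdW}.

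\begin{Lem}\label{lem:counter}
The counters can be run with $M-1$ late queries per round, so that the whole play is within total variation distance $O(1/T)$ of the following ideal play. In each block the reading for $h$ is $\sum_tq(h)Y_t^h+Z_h$, where the $Z_h$ are fresh independent symmetric variables with $|Z_h|\le2\sigma$.
\end{Lem}
\begin{proof}
A counter consists of $R$ registers with basis $\ket0,\dots,\ket{D-1}$. Here $D:=T^5$, and $R$ is the least odd integer above $24\log T$. To add $v$ to a register means to multiply each $\ket k$ by $e^{2\pi\ii kv/(\sigma D)}$. Each register starts a block in the uniform superposition, and we add $\sigma\omega$ to it, for its own uniformly random $\omega\in[0,D)$. Every later increment is added to all $R$ registers.

\emph{Reading.} Suppose the increments were added exactly and sum to $v$, so $|v|\le6B$. Measure a register in the Fourier basis, with outcome $j$. Report $\sigma$ times the residue of $j-\omega$ modulo $D$, taken in $(-D/2,D/2]$. Whatever $v$ is, the residue $\delta$ of $j-\omega-v/\sigma$ has the symmetric density
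\[ \frac{\sin^2(\pi\delta)}{D^2\sin^2(\pi\delta/D)}\le\frac1{4\delta^2}. \]
The report equals $v+\sigma\delta$ unless $|\delta|>D/4$, which has probability at most $2/D$. Also $\Pr[|\delta|>2]\le1/4$. The reading is the median of the $R$ reports. By Hoeffding's inequality, the median of the $\delta$'s lies outside $[-2,2]$ with probability at most $e^{-R/8}\le T^{-3}$. There are at most $NT$ readings, so the total deviation from the ideal play is $O(1/T)$.

\emph{Adding.} Call a function $f$ of the advice \emph{$(k,\Lambda)$-computable} if some unitary circuit $U$ with at most $k$ queries satisfies $\bra0U\ket0=f/\Lambda$ for all advice vectors. Let $f_i$ be $(k_i,\Lambda_i)$-computable. Running the circuits side by side shows that $f_1f_2$ is $(k_1+k_2,\Lambda_1\Lambda_2)$-computable. Running them in superposition, with shared queries, shows that $\sum_iz_if_i$ is $(\max_ik_i,\sum_i|z_i|\Lambda_i)$-computable for complex $z_i$. We may always increase $\Lambda$, by adding the zero function.

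Once the loss is seen, $H_t$, $A_t$ and $\ell_t(A_t)$ are known constants. The function $\ind[x_t(h)=A_t]$ is $(2,1)$-computable. For a level $G$ write $p_{A_t}=\sin^2\theta$. Then $\cos2j\theta$ is $(2j,1)$-computable, as it is the overlap of $\sum_{h\in G}\sqrt{q_t(h)/q_t(G)}\,\ket h$ with its image under $j$ Grover iterations that reflect about this state. We have
\[ r(p_{A_t})=\frac1{2m+1}\sum_{|j|\le m}\cos2j\theta,\qquad g(p_{A_t})=\frac4{2m+1}\sum_{l=1}^m\sum_{|j|<l}(l-|j|)\cos2j\theta . \]
The coefficients sum to $1$ and to at most $2m^2$, respectively. So $q(h)Y_t^h$ is $(2m+2,6m^2)$-computable.

Fix a basis state of all the registers. The phase $\vartheta$ that it should receive in round $t$ is real and $(2m+2,\ 12\pi NRm^2/\sigma)$-computable. The second parameter is at most $T^{-1/64}\le1/2$. Hence $z:=\sum_{j=0}^{256}(\ii\vartheta)^j/j!$ is $(256(2m+2),2)$-computable, by a circuit $U$ say, and $|z-e^{\ii\vartheta}|\le T^{-4}$. With $U_0:=I-2\proj0$, direct expansion gives
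\[ -\bra0UU_0U^\dagger U_0U\ket0=z(3-|z|^2)/2=e^{\ii\vartheta}+O(T^{-4}). \]
So the circuit $-UU_0U^\dagger U_0U$ maps $\ket0$ to within $O(T^{-2})$ of $e^{\ii\vartheta}\ket0$. Run it on fresh workspace, controlled on the registers. This performs all the additions of round $t$ with error $O(T^{-2})$ in norm, using $768(2m+2)\le M-1$ queries. The errors sum to $O(1/T)$.
\end{proof}

\begin{Thm}\label{thm:late-ub}
If $T\ge N^{c_0}$, there is a learner making one early and at most $M-1$ late queries per round whose expected regret is
\[ O\Big(\sqrt{(K\log N+KN/M^2)\,T\log N}\Big). \]
\end{Thm}
\begin{proof}
If $M<3073$, the bound $O(\sqrt{NT})$ of Theorem~\ref{thm:early-ub} with one query suffices. Otherwise we analyze the ideal play of Lemma~\ref{lem:counter}, which changes the regret by $O(1)$.

Condition on the start of a block, and let $\bar y:=\sum_ty_t$, summed over the block. Each $\hat y_\tau$ is unbiased, so $\E[q_t]=q-\Gamma\sum_{\tau<t}y_\tau$. By~\eqref{eq:hessian}, $y_t^\top\Gamma y_t\le\eta$. Therefore
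\begin{equation}\label{eq:blockloss}
\E\sum_t\ell_t(A_t)=q\cdot\bar y-\tfrac12\bar y^\top\Gamma\bar y+\tfrac12\sum_ty_t^\top\Gamma y_t\le q\cdot\bar y-\tfrac12\bar y^\top\Gamma\bar y+\eta B .
\end{equation}
Lemma~\ref{lem:variance} gives $\E[W]=\bar y$. By orthogonality of martingale differences it also gives
\[ \sum_hd_h\mathrm{Var}(W_h)\le O(\eta\kappa B)+4\eta\sigma^2N^4=O(\eta\kappa B). \]

Next, $\|W\|_q/\lambda\le\sqrt N(6B+2\sigma)/\lambda\le1/B$. Let $q^s:=\nabla\Phi(L+sW)$. As long as $q^s\le2q$, inequality~\eqref{eq:stable} at $L+sW$ gives $|\frac{d}{ds}\log q^s(h)|\le2/B$. By continuity, $q^s$ is within a factor $e^{2/B}$ of $q$ for all $s\in[0,1]$. The function $\phi''$ is a positive combination of $u^{-1}$, $u^{-3/2}$ and $u^{-2}$, so each $d_h$ grows by a factor of at most $e^{4/B}$ along this segment. Taylor's theorem and~\eqref{eq:hessian} now give
\[ \E[\Phi(L+W)]-\Phi(L)\ \ge\ q\cdot\bar y-\frac{e^{4/B}}2\Big(\bar y^\top\Gamma\bar y+\sum_hd_h\mathrm{Var}(W_h)\Big). \]
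Compare this with~\eqref{eq:blockloss}, using $\bar y^\top\Gamma\bar y\le\eta B^2$. The expected loss in the block exceeds the expected increase in $\Phi$ by at most $O(\eta\kappa B)$.

Finally, sum over the blocks. We have $\Phi(0)\ge-(\log N+4)/\eta$. To bound the last value of $\Phi$, use the mixture of the best expert $h^\star$ and the uniform distribution, with weights $1-1/T$ and $1/T$. This bounds its expectation by $\sum_ty_t(h^\star)+1+\lambda N\log(NT)$. The regret is thus $O(\eta^{-1}\log N+\eta\kappa T+\sqrt T)=O(\sqrt{\kappa T\log N})$.
\end{proof}

\section{Lower Bounds}

Both lower bounds use random instances. A \emph{source} draws i.i.d.\ hidden variables $X_t$ from a finite set. The value of $X_t$ determines the advice $x_t$ and the means of independent Bernoulli losses. A lower bound on the expected regret under a source gives a fixed sequence with the same regret. Put $s_t:=1-2\ell_t(A_t)\in\{\pm1\}$.

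Let $c(X,a)\in[-1,1]$, and let $\bQ$ be a source in which arm $a$ has mean loss $1/2$ whenever $c(X_t,a)\ne0$. The \emph{$\eps c$-tilt} of $\bQ$ is the source $\bP$ in which those means are changed to $(1-\eps c(X_t,a))/2$. It multiplies the conditional probability of $s_t$ by $1+\eps s_tc_t$, where $c_t:=c(X_t,A_t)$.

Defer the learner's measurements, and let its memory include everything it discards. Under $\bQ$, round $t$ is then an isometry $V_t$ that acts on the memory and creates a \emph{record} with registers $X_t,A_t,s_t$. It prepares $\sum_X\sqrt{\bQ(X)}\ket X$, controls the queries on that register, and copies the chosen arm into $A_t$. At the pull it prepares $\sum_s\sqrt{\bQ(s\mid X_t,A_t)}\ket s\ket s$, with one copy for the record and one for the learner. Later rounds do not touch the record. We write $\Psi_t$ for the joint state after round $t$, and treat $s_t$ and $c_t$ as diagonal operators on the record. Under $\bP$ the isometry is $\sqrt{1+\eps s_tc_t}\,V_t$. For an operator $0\preceq\sG\preceq I$ on the memory at a given time, $\bQ[\sG]$ and $\bP[\sG]$ denote its expectations.

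\subsection{Early queries}

The following quantity takes the place of Kale's maximum load:
\[ F(K,M)\ :=\ \log K+4M/\sqrt K. \]

\begin{Thm}\label{thm:early-lb}
Every learner making $M$ early quantum queries per round has, on some sequence of advice and losses, expected regret $\Omega\big(\min\{T,\sqrt{NT/F(K,M)}\}\big)$.
\end{Thm}

For $T\ge N$, this and~\eqref{eq:basic} give the lower bound $\Omega(\sqrt{ST/\log K})$, to be compared with Theorem~\ref{thm:early-ub}.

\medskip
\begin{proof}
Write $F=F(K,M)$. By~\eqref{eq:basic} we may assume $N\ge100F$. Set
\[ \eps:=\min\Big\{\frac14,\ \frac1{24}\sqrt{\frac N{FT}}\Big\}. \]
We use a centered version of Kale's instance. Under $\bQ$, the vector $X_t=x_t$ is uniformly random and all losses are fair coins. Let $\bP_h$ be the $\eps c^h$-tilt of $\bQ$, where $c^h(x,a):=\ind[x(h)=a]-1/K$. Under $\bP_h$, the expected regret against $h$ in round $t$ is $\frac\eps2\bP_h[A_t\ne x_t(h)]$.

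The register $X_t$ has one factor for each expert, prepared in the state $\ket u:=K^{-1/2}\sum_a\ket a$. On factor $h$, let $E_h:=I-\proj u$, and let $\Pi_{h,a}$ be the projection onto the vector $E_h\ket a$. Then
\begin{equation}\label{eq:angle}
\big\|\Pi_{h,a}-\proj a\big\|=1/\sqrt K .
\end{equation}
Write $\Pi_h$ for $\Pi_{h,a}$ with $a$ read from the register $A_t$. Define
\[ J_t^h:=(I-\tfrac12E_h)\,c_t^h\,E_h . \]
Clearly $\|J_t^h\|\le1$. Since $\bra uc_t^h\ket u=0$ for each value of $A_t$, we have $J_t^h+(J_t^h)^\dagger=c_t^h$.

The sign $s_t$ is a fair coin prepared after the last query, in tensor product with everything else. Subsequent operations do not touch the record. Hence $V_t^\dagger s_tJ_t^hV_t=0$, and Lemma~\ref{lem:hybrid} below applies. This is the only place where we use that the queries are early.

For $A_t=a$ we have $(c_t^h)^2\preceq\proj a+K^{-2}I$. It follows that $(J_t^h)^\dagger J_t^h\preceq\Pi_h+K^{-2}E_h$. Lemma~\ref{lem:bins} then gives $\sum_h\|J_t^h\Psi_t\|^2\le F$. With~\eqref{eq:angle} and Minkowski's inequality, it also gives
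\[ \frac1N\sum_h\bQ[A_t=x_t(h)]\le\frac1N\sum_h\big(K^{-1/2}+\|\Pi_h\Psi_t\|\big)^2\le\big(K^{-1/2}+\sqrt{F/N}\big)^2\le\frac23 . \]
The probability that $A_t=x_t(h)$ is the expectation of an operator on the memory after round $t-1$, and this operator is the same under $\bQ$ and $\bP_h$. By Lemma~\ref{lem:hybrid} and Jensen's inequality,
\[ \frac1N\sum_h\bP_h[A_t=x_t(h)]\le\frac23+4\eps\sqrt{FT/N}\le\frac56 . \]
So for some $h$ the expected regret under $\bP_h$ is at least $\eps T/12$.
\end{proof}

The next lemma replaces the chain rule for relative entropy, and it serves for both lower bounds. A standard hybrid argument adds up the distances created in the individual rounds. Here we add up their squares, all evaluated under $\bQ$.

\begin{Lem}\label{lem:hybrid}
Let $\bP$ be the $\eps c$-tilt of $\bQ$, with $0<\eps\le1/4$. Suppose that for each $t$ there is an operator $J_t$ on the registers $X_t,A_t$ with
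\[ \|J_t\|\le1,\qquad J_t+J_t^\dagger=c_t,\qquad V_t^\dagger s_tJ_tV_t=0 . \]
Then for every $0\preceq\sG\preceq I$ on the memory after any round,
\[ |\bP[\sG]-\bQ[\sG]|\ \le\ 4\eps\Big(\sum_{t=1}^T\|J_t\Psi_t\|^2\Big)^{1/2}. \]
\end{Lem}
\begin{proof}
Let $D_t:=4\eps^2J_t^\dagger J_t$, so $0\preceq D_t\preceq I/4$. Let $\Xi_t:=I+\eps s_tJ_t-D_t$. We have
\[ (\eps s_tJ_t-D_t)^\dagger(\eps s_tJ_t-D_t)\preceq2\eps^2J_t^\dagger J_t+2D_t^2\preceq D_t, \]
and therefore
\begin{equation}\label{eq:dominate}
\Xi_t^\dagger\Xi_t\ \preceq\ I+\eps s_tc_t-D_t .
\end{equation}
Define the unnormalized states $\Theta_0:=\Psi_0$ and $\Theta_t:=\Xi_tV_t\Theta_{t-1}$. Put $a_t:=\|D_t^{1/2}\Psi_t\|$ and $b_t:=\|D_t^{1/2}V_t\Theta_{t-1}\|$. The hypotheses imply $V_t^\dagger s_tc_tV_t=0$. Using~\eqref{eq:dominate} for the first inequality below, and $V_t^\dagger s_tJ_tV_t=0$ for the second, we get
\[ \|\Theta_t\|^2\le\|\Theta_{t-1}\|^2-b_t^2,\qquad \mathrm{Re}\langle\Psi_t|\Theta_t\rangle\ge\mathrm{Re}\langle\Psi_{t-1}|\Theta_{t-1}\rangle-a_tb_t . \]
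So round $t$ increases $\|\Theta_t-\Psi_t\|^2$ by at most $2a_tb_t-b_t^2\le a_t^2$. Thus at all times
\[ \|\Theta_t-\Psi_t\|\le\delta:=2\eps\Big(\sum_{\tau=1}^T\|J_\tau\Psi_\tau\|^2\Big)^{1/2}. \]

Later rounds do not touch earlier records, so $\Theta_t=\Xi_1\cdots\Xi_t\Psi_t$. The operators $\sG,\Xi_1,\dots,\Xi_t$ act on different tensor factors. Hence~\eqref{eq:dominate} gives
\[ \bra{\Theta_t}\sG\ket{\Theta_t}\le\bra{\Psi_t}\sG\prod_{\tau\le t}(1+\eps s_\tau c_\tau)\ket{\Psi_t}=\bP[\sG]. \]
It follows that $\sqrt{\bP[\sG]}\ge\sqrt{\bQ[\sG]}-\delta$, and so $\bQ[\sG]-\bP[\sG]\le2\delta$. The same argument for $I-\sG$ gives the other direction.
\end{proof}

The second lemma is a balls-into-bins bound for quantum queries. It uses Zhandry's recording viewpoint~\cite{Zhandry}, which Liu and Zhandry~\cite{LZ} applied to multi-collisions.

\begin{Lem}\label{lem:bins}
Under the source $\bQ$ of Theorem~\ref{thm:early-lb}, for every $t$,
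\[ \sum_h\|E_h\Psi_t\|^2\le M\qquad\text{and}\qquad\sum_h\|\Pi_h\Psi_t\|^2\le\log K+3M/\sqrt K . \]
\end{Lem}
\begin{proof}
After its preparation, only queries act on $X_t$. A query has the form $\sum_h\proj h\otimes O_h$, where the unitary $O_h$ acts on the answer register and on factor $h$, and commutes with every $\proj a$ on that factor. So $\Psi_t$ is a sum of vectors in each of which at least $N-M$ factors are still $\ket u$. This proves the first bound.

Fix an arm $a$, and let $n_a:=\sum_h\Pi_{h,a}$. We have $e^{\Pi_{h,a}/2}=I+(\sqrt e-1)\Pi_{h,a}$. By~\eqref{eq:angle}, the commutator of $\Pi_{h,a}$ and $O_h$ has norm at most $2/\sqrt K$. Thus
\[ \big\|e^{\Pi_{h,a}/2}\,O_h\,e^{-\Pi_{h,a}/2}\big\|\le1+\frac{2(\sqrt e-1)}{\sqrt K}\le e^{3/(2\sqrt K)} . \]
For the current state $\Psi$, the quantity $\|e^{n_a/2}\Psi\|^2$ therefore grows by a factor of at most $e^{3/\sqrt K}$ per query. It starts the round at $1$, and other operations preserve it.

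Let $n:=\sum_h\Pi_h$. This operator equals $n_a$ where $A_t=a$, so $e^n\preceq\sum_ae^{n_a}$. By Jensen's inequality,
\[ \exp\big(\bra{\Psi_t}n\ket{\Psi_t}\big)\le\bra{\Psi_t}e^n\ket{\Psi_t}\le Ke^{3M/\sqrt K}, \]
which is the second bound.
\end{proof}

\paragraph{Remark.} To gain from late queries, the learner needs both quantum queries and quantum memory. If the queries are classical, the likelihood ratio of $\bP_h$ to $\bQ$ for round $t$ is $1+\eps s_tc_t^h\,\ind[h\text{ is queried}]$, whatever the timing. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the relative entropies of that round sum over $h$ to $O(\eps^2(\log K+M/K))$, which is the estimate that Kale's proof needs. If instead the queries are quantum but only a classical outcome survives each round, let $\psi$ be the component of $\Psi_t$ for a given history of outcomes. The ratio is then $1+\eps s_t\bra\psi c_t^h\ket\psi/\|\psi\|^2$, and $|\bra\psi c_t^h\ket\psi|\le2\|\psi\|\|J_t^h\psi\|$. The relative entropies sum to at most $4\eps^2F$, because Lemma~\ref{lem:bins} does not depend on the timing. Pinsker's inequality then replaces Lemma~\ref{lem:hybrid} in the proof of Theorem~\ref{thm:early-lb}.

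\subsection{Late queries}

We need a different instance here. The best expert will gain only in rounds in which it is alone on its arm, and $M$ queries will not reveal that it is alone more often than the others. The learner could still search for lone experts and follow them. Decoy rounds, in which the lone expert is bad, make this too expensive.

\begin{Thm}\label{thm:late-lb}
Let $T\ge N^3$. Every learner making $M$ quantum queries per round, early or late, has on some sequence of advice and losses expected regret $\Omega\big(\sqrt{\min\{1,K/M^2\}\,NT}\big)$.
\end{Thm}
\begin{proof}
Take the distributions $\mu_h$, their special events and the number $\rho$ from Lemma~\ref{lem:loner} below. We prove the bound $\Omega(\sqrt{\rho NT})$. By~\eqref{eq:basic} we may assume $\rho N\ge8$, and so $N\ge8$. Set
\[ \eps:=\frac18\sqrt{\frac N{\rho T}},\qquad \Delta:=\frac{\rho\eps N}8 . \]
Both are at most $1/4$, because $T\ge N^3$. Let $\mu_h^*$ be the law of the advice under $\mu_h$ given the special event.

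In the source $\bQ_h$, each round has one of two types, with probability $1/2$ each.
\begin{itemize}
\item \emph{Ordinary.} The advice is drawn from $\mu_h$, and all arms have mean loss $1/2$.
\item \emph{Decoy.} An expert $h'$ is drawn uniformly, and the advice is drawn from $\mu_{h'}^*$. Arm $x_t(h')$ has mean loss $1/2+\Delta$, and the other arms have mean loss $1/2$.
\end{itemize}
The hidden variable $X_t$ holds the type and all the choices made in drawing the advice. Let $c^h(X,a)$ be the indicator that the round is ordinary and special and that $a=x(h)$. Let $\bP_h$ be the $\eps c^h$-tilt of $\bQ_h$.

We claim that the state of the memory under $\bQ_h$ does not depend on $h$. Decoy rounds do not depend on $h$ at all. In an ordinary round the loss is an independent coin, so the round is an $M$-query algorithm applied to the memory. Expand each query over its index, as in the polynomial method~\cite{BBCMW}. The resulting density operator is a sum of terms, each depending on at most $2M$ coordinates of $x_t$. By Lemma~\ref{lem:loner} its average is the same for every $h$. The claim follows by induction on $t$.

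Let $\sG_{t,h}$ be the operator on the memory after round $t-1$ whose expectation is the probability of pulling $x_t(h)$ when $x_t$ is drawn from $\mu_h^*$. Let $u_{t,h}$ be its expectation in the common state of the claim, and let $\bar u:=\frac1{NT}\sum_{t,h}u_{t,h}$.

Suppose first that $\bar u>2/N$. Under any $\bQ_h$, the learner's expected loss is $T/2+\Delta\bar uT/2$. In a decoy round only $h'$ recommends the bad arm, so every expert has expected loss $T/2+\Delta T/(2N)$. The regret is at least $\Delta T/(2N)=\rho\eps T/16$.

Now suppose that $\bar u\le2/N$. Apply Lemma~\ref{lem:hybrid} to $\bQ_h$ and $\bP_h$ with $J_t:=c_t^h/2$. The operator $s_tJ_t$ is diagonal on the record, so it commutes with late queries. The sign $s_t$ is a fair coin wherever $c_t^h\ne0$. Hence $V_t^\dagger s_tJ_tV_t=0$, as required. Moreover $\|J_t\Psi_t\|^2=\frac14\cdot\frac\rho2\,u_{t,h}$. By Jensen's inequality,
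\[ \frac1{NT}\sum_{t,h}\bP_h[\sG_{t,h}]\le\bar u+4\eps\sqrt{\rho\bar uT/8}\le\frac14+\frac14 . \]
Under $\bP_h$, the ordinary type contributes $\frac\rho2\cdot\frac\eps2(1-\bP_h[\sG_{t,h}])$ to the expected regret against $h$ in round $t$. The decoy type contributes at least $-\Delta/(2N)$. Averaged over $h$, the regret is at least $\rho\eps T/8-\rho\eps T/16$.

In both cases some source forces regret at least $\rho\eps T/16=\sqrt{\rho NT}/128$.
\end{proof}

It remains to hide the lone expert. We do so by matching moments at Chebyshev nodes, as in lower bounds for estimating the support size of a distribution~\cite{WY}.

\begin{Lem}\label{lem:loner}
There are a number $\rho=\Omega(\min\{1,K/M^2\})$ and, for each expert $h$, a finite probability space $\mu_h$ carrying an advice vector $x$ and a \emph{special} event of probability $\rho$, with the following properties. On the special event, no other expert recommends $x(h)$. The joint law of any $2M$ coordinates of $x$ does not depend on $h$.
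\end{Lem}
\begin{proof}
Let $d:=2M$ and $\zeta:=1/(4d^2)$. Let $\mathcal T$ be the Chebyshev polynomial of degree $d$ for the interval $[\zeta,1]$, and let $p_0,\dots,p_d$ be the points of that interval where it equals $\pm1$. Lagrange interpolation gives reals $\alpha_j$ such that
\begin{equation}\label{eq:lagrange}
f(0)=\sum_j\alpha_jf(p_j)\qquad\text{whenever }\deg f\le d .
\end{equation}
Both $\alpha_j$ and $\mathcal T(p_j)$ alternate in sign, so
\[ \sum_j|\alpha_j|=|\mathcal T(0)|\le\Big(\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\Big)^d=\Big(\frac{2d+1}{2d-1}\Big)^d\le3 . \]
Also $\sum_j\alpha_j=1$. Writing $\alpha_j^\pm$ for the positive and negative parts, we get $1\le\sum_j\alpha_j^+\le2$.

Define a distribution $\nu$ of a rate $p$ and bits $b(1),\dots,b(N)$. The rate is $p_j$ with probability $\zeta\alpha_j^+/(2p_j)$. These probabilities sum to at most $1$, and with the remaining probability the rate is $0$. Given the rate, the bits are independent with mean $p$. Thus the event $\{b(h)=1,\ p=p_j\}$ has probability $\zeta\alpha_j^+/2$, and $w:=\Pr[b(h)=1]$ lies in $[\zeta/2,\zeta]$.

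Let $\nu_h$ agree with $\nu$ on the event $b(h)=0$. On the event $b(h)=1$, it instead gives mass $\zeta/2$ to rate $0$ and mass $\zeta\alpha_j^-/2$ to rate $p_j$. The other bits are again independent with mean $p$. By~\eqref{eq:lagrange},
\[ \sum_j\alpha_j^+f(p_j)=f(0)+\sum_j\alpha_j^-f(p_j)\qquad\text{whenever }\deg f\le d . \]
Taking $f=1$ shows that $\nu_h$ is a probability distribution. The probability of a given pattern on at most $d$ of the other bits is a polynomial in $p$ of degree at most $d$. So any $d$ bits have the same law under $\nu_h$ as under $\nu$.

To define $\mu_h$, draw independent samples from $\nu_h$, one for each arm $a<K$. An expert recommends the first arm for which its bit is $1$, or arm $K$ if there is none. Its advice depends only on its own bits, so the law of any $2M$ coordinates does not depend on $h$. The special event is that $h$ recommends an arm $a<K$ of rate $0$. All other bits of that arm are then $0$, so $h$ is alone on it. This event has probability
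\[ \rho=\frac\zeta2\sum_{a=1}^{K-1}(1-w)^{a-1}\ge\frac{1-(1-w)^{K-1}}2=\Omega(\min\{1,K/M^2\}), \]
as claimed.
\end{proof}

\end{document}
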